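# The radius of the neighborhood lattice decomposition in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighborhood lattices of Amini, Aragam and Zhou encode all partial orthogonality statements among $d$ vectors in a Hilbert space, and in particular all conditional independence statements of a Gaussian distribution. Those authors showed that the encoding can be computed in polynomial time when every regression is sparse, and asked which other assumptions keep its size polynomial. We answer this question for every assumption that is preserved by marginalization and conditioning. We introduce a parameter $\rho$, the radius, which never exceeds the sparsity and can equal one when the sparsity is of order $d$. The number of lattices of a node lies between $2^{\sqrt\rho/200}$ and $d^\rho$, and they can be listed with $O(d^2)$ operations each. On any class closed under marginalization and conditioning, either the radius is bounded and the largest number of lattices is $\Theta(d^s)$ for an integer $s$, or this number is $2^{\Omega(\sqrt d)}$ for infinitely many $d$. In the first case, counting connected sets in a graph gives the number of lattices up to a constant factor. No perfectness assumption is used.

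## 1 Introduction

Describing the conditional independence (CI) relations of a distribution is a basic problem in multivariate statistics. A graph gives a short description when the distribution is perfect with respect to it. Many distributions have no such graph, so it matters when other descriptions remain short.

Consider a Gaussian vector $(X_1,\dots,X_d)$, and regress $X_j$ on each of the $2^{d-1}$ subsets of the other variables. Amini, Aragam and Zhou [AAZ17] proved that the subsets giving the same regression form an interval, called a *neighborhood lattice*. These intervals determine every CI statement involving $X_j$. If there are $K_j$ of them, the algorithm of [AAZ17, §3.5] finds them with $O(d^2K_j^2)$ set operations and $O(dK_j)$ projections. If no regression has more than $k$ nonzero coefficients, the number of set operations is $O(d^{2k+2})$.

The value of the encoding therefore depends on $K_j$. The same section of [AAZ17] poses the problem of finding conditions other than sparsity under which $K_j$ is polynomial. Here we replace sparsity by a weaker condition, improve the running time, and prove a converse.

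### 1.1 Contributions of this work

- We bound $K_j$ above and below in terms of the radius, for every nonsingular Gram matrix (Theorem 1).
- We show that a class closed under marginalization and conditioning has polynomially many lattices if and only if its radius is bounded. We also find the possible polynomial growth rates, and a gap above them (Theorem 2).
- We list the lattices with $O(d^2K_j)$ arithmetic operations (Theorem 3). This lowers $d^{2k+2}$ to $d^{\rho+2}$, where $\rho\le k$.
- We count the lattices graphically, without perfectness (Theorem 4 and Corollary 1).

The main work is the lower bound in Theorem 1, which must allow for arbitrary cancellations among partial correlations.

### 1.2 Overview of the main results

Let $d$ be odd, let $\varepsilon_1,\dots,\varepsilon_d$ be independent standard Gaussians, and put

$$
X_i=\varepsilon_i\quad(i\text{ odd}),\qquad X_i=\varepsilon_{i-1}+\varepsilon_i+\varepsilon_{i+1}\quad(i\text{ even}).
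$$

Regressing $X_1$ on the set $C$ of even indices gives $(d-1)/2$ nonzero coefficients. Thus the sparsity bound on $K_1$ is exponential. However, the regression on a set $S\subset\{2,\dots,d\}$ depends only on the first index at which $S$ differs from $C$. Every lattice therefore contains a set within Hamming distance one of $C$, and $K_1\le d$. We say that the radius is one. Sparsity is the special case in which the center $C$ is required to be empty.

This example also has a graphical explanation: partially inverting the covariance matrix on the odd indices gives a matrix whose graph is a path. Our converse says that such an explanation always exists. For every covariance matrix, some partial inverse has a graph in which the component of $j$ is a subdivision of a graph on $O(1+\log^2K_j)$ nodes.

### 1.3 Related work

The closest work is [AAZ17] and its successor [AAZ26]. The latter extends the lattice theorem to compositional graphoids and gives algorithms and nonparametric guarantees under sparsity. It leaves sharper bounds on the number of lattices as an open problem. Partitions of a power set into intervals also arise as nondegenerate violator spaces [BG09].

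Several of our tools are classical. We use the sweep operator [Goo79], whose relation to independence graphs was developed as partial inversion in [WWC06]. Minors of CI structures were studied in [Mat97]. Lemma 3 is a matrix analogue of Tutte's theorem that deleting or contracting any given element keeps a matroid connected [Tut66]; see [CCN17] for delta-matroids. Our quadratic bounds are reminiscent of the bound of Lemos and Oxley on the size of a connected matroid [LO01], which we do not use. Lemma 6 is a standard fact about graphs whose spanning trees have few leaves, going back to [KW91]. Our algorithm is an instance of reverse search [AF96].

## 2 Preliminaries

### 2.1 Notation

**Subset notation.** We write $[d]_j=\{1,\dots,d\}\setminus\{j\}$ and $Sv=S\cup\{v\}$, and use $\triangle$ for symmetric difference. Inclusions need not be strict. Submatrices are written $N_{A,B}$, with $N_A=N_{A,A}$, and entries are written $N_{ab}$.

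**Graph notation.** The graph of a symmetric matrix joins $a\ne b$ when the $(a,b)$ entry is nonzero. The subgraph induced on $U$ is $G[U]$, and $\partial U$ is the set of nodes outside $U$ with a neighbor in $U$. A node $j$ is fixed throughout. A set $U$ is *rooted* if $j\in U$ and $G[U]$ is connected. Put

$$
\ell_j(G)=\max\{|\partial U|:U\text{ rooted}\},\qquad \nu_j(G)=|\{U:U\text{ rooted}\}|.
$$

If $G$ is connected, its spanning trees have at most $\ell_j(G)+1$ leaves, because the leaves other than $j$ form the boundary of a rooted set.

### 2.2 Neighborhood lattices

Let $x_1,\dots,x_d$ lie in a real Hilbert space, and assume throughout that their Gram matrix $\Sigma$ is positive definite. Let $P_S$ project onto the span of $\{x_i:i\in S\}$. The lattice theorem [AAZ17, §3.3] states that, for $S\subset[d]_j$,

$$
\mathcal T_j(S):=\{T\subset[d]_j:P_Tx_j=P_Sx_j\}
$$

is an interval $[m_j(S),M_j(S)]$ under inclusion. The *active set* $m_j(S)$ is the support of the regression of $x_j$ on $x_S$. Let $K_j$ be the number of distinct lattices, and let $k_j=\max_S|m_j(S)|$.

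### 2.3 Swept graphs and minors

For a set $S\subset[d]$, which we call a *state*, define

$$
N^S=\begin{pmatrix}-\Sigma_S^{-1}&\Sigma_S^{-1}\Sigma_{S,S^c}\\ \Sigma_{S^c,S}\Sigma_S^{-1}&\Sigma_{S^c}-\Sigma_{S^c,S}\Sigma_S^{-1}\Sigma_{S,S^c}\end{pmatrix}.
$$

This matrix is negative definite on $S$ and positive definite on $S^c$. Its graph is the *swept graph* $G^S$. In particular, $G^{[d]}$ is the partial correlation graph (PCG).

The *status* of $v$ is whether $v\in S$, and to *flip* $v$ is to change its status. The sweep formulas for this operation are

$$
N'_{ab}=N_{ab}-\frac{N_{av}N_{vb}}{N_{vv}},\qquad N'_{av}=\frac{N_{av}}{|N_{vv}|},\qquad N'_{vv}=-\frac1{N_{vv}}\qquad(a,b\ne v).\tag{1}
$$

Flipping all nodes of a set $J$ gives, for $v\in J$ and $a,b\notin J$,

$$
N'_{ab}=N_{ab}-N_{a,J}N_J^{-1}N_{J,b},\qquad N'_{vb}=\pm(N_J^{-1}N_{J,b})_v,\qquad N'_{vv}=-(N_J^{-1})_{vv}.\tag{2}
$$

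We use three consequences of (1).

- **(F1)** Flipping $v$ can change an edge only if both its ends are neighbors of $v$.
- **(F2)** Flipping $v$ preserves the components of every induced subgraph containing $v$.
- **(F3)** Flipping $v$ joins any two nonadjacent neighbors of $v$.

By (F1) and (F2), flipping $j$ changes neither the rooted sets nor their boundaries.

A *minor* of $\Sigma$ is a matrix $N^C_W$, where $j\in W$ and $C\cap W=\emptyset$. It is obtained by conditioning on $C$ and marginalizing to $W$. Its swept matrices are $N^{C\cup S}_W$ for $S\subset W$.

## 3 General results on lattice decompositions

### 3.1 The radius

**Definition 1.** The *radius* and the *leaf number* of node $j$ are

$$
\rho_j=\min_{C\subset[d]_j}\ \max_{S\subset[d]_j}\ \min_{T\in\mathcal T_j(S)}|T\triangle C|,\qquad \lambda_j=\min_{B\subset[d]_j}\ell_j(G^B).
$$

Thus $\rho_j$ is the least radius of a Hamming ball meeting every lattice. Our main result is the following.

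**Theorem 1.** *For every $\Sigma\succ0$ and every $j$, we have $\rho_j\le\min(k_j,\lambda_j)$ and*

$$
2^{\sqrt{\lambda_j}/200}\ \le\ K_j\ \le\ \sum_{i=0}^{\rho_j}\binom{d-1}{i}\ \le\ d^{\rho_j}.
$$

*Moreover, some minor on at most $26\lambda_j+35$ variables already has at least $2^{\sqrt{\lambda_j}/200}$ lattices.*

In particular, $\sqrt{\rho_j}/200\le\log_2K_j\le\rho_j\log_2d$. Along any sequence of matrices, $K_j$ is therefore quasi-polynomial exactly when $\rho_j$ is polylogarithmic.

### 3.2 Classes with polynomially many lattices

Let $\mathcal C$ be a nonempty class of pairs $(\Sigma,j)$ closed under taking minors. Examples are the classes defined by $k_j\le r$ or by $\rho_j\le r$. Let $K_{\mathcal C}(d)$ be the largest $K_j$ among members with at most $d$ variables.

**Theorem 2.** *Exactly one of the following holds.*

*(a) Both $\rho_j$ and $\lambda_j$ are bounded on $\mathcal C$, and $K_{\mathcal C}(d)=\Theta(d^s)$ for an integer $0\le s\le\sup_{\mathcal C}\rho_j$.*

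*(b) Both are unbounded, and $K_{\mathcal C}(d)\ge2^{\sqrt d/1600}$ for infinitely many $d$.*

Some closure assumption is necessary here. Otherwise, any matrix could be padded with orthogonal variables until $K_j\le d$, without changing its radius.

### 3.3 Computational complexity

**Theorem 3.** *Given $\Sigma$, the lattices of node $j$ can be listed with $O(d^2K_j)=O(d^{\rho_j+2})$ exact arithmetic operations and comparisons, storing $O(d^2)$ numbers.*

The algorithm needs neither the radius nor a center.

## 4 Graphical computation without perfectness

For a perfect matrix, the lattices can be read from the PCG [AAZ17, §4]. The next result shows that any swept graph with small $\ell_j$ determines their number up to a bounded factor, whatever cancellations occur.

**Theorem 4.** *Let $B\subset[d]_j$, $C=[d]_j\setminus B$ and $\ell=\ell_j(G^B)$. Every lattice contains $C\triangle\partial U$ for some rooted set $U$ of $G^B$. For an absolute constant $c$,*

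$$
(\ell+1)^{-c\ell}\,\nu_j(G^B)\ \le\ K_j\ \le\ \nu_j(G^B).
$$

**Example 1.** Suppose the PCG consists of $r$ paths of equal length with common endpoint $j$. Then $\rho_j\le\ell=r$ and $\nu_j=(1+(d-1)/r)^r$. Hence $K_j=\Theta(d^r)$ for fixed $r$, and the exponent in the upper bound of Theorem 1 is sharp.

In the sparse setting, the PCG itself can serve as the swept graph.

**Corollary 1.** *The PCG $G$ satisfies $k_j\le\ell_j(G)\le2k_j^2$. Consequently, $K_j$ equals $\nu_j(G)$ up to a factor depending only on $k_j$.*

## 5 Discussion

Among assumptions inherited by minors, bounded radius is exactly what a polynomial lattice decomposition requires. Two questions remain. First, we do not know whether the square roots in Theorems 1 and 2 can be removed. Second, our lower bounds use linear algebra and positive definiteness, so they do not cover the general compositional graphoids of [AAZ26].

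## 6 Proofs of the main results

We begin with three elementary lemmas.

**Lemma 1.** *Let $S\subset[d]_j$, and let $Z$ be the set of neighbors of $j$ in $G^S$. Then $m_j(S)=S\cap Z$, and $\mathcal T_j(S)$ consists of the sets that agree with $S$ on $Z$.*

*Proof.* For $i\in S$, the entry $N^S_{ij}$ is the regression coefficient of $x_i$. For $i\notin S$, it is $\langle x_i,x_j-P_Sx_j\rangle$, which vanishes exactly when $Si\in\mathcal T_j(S)$. These facts identify both ends of the interval. ∎

It follows that the lattices of a minor are the nonempty traces of the original lattices on a face of the cube $2^{[d]_j}$. In particular, taking a minor cannot increase $K_j$, $k_j$ or $\rho_j$.

**Lemma 2.** *Let $R\cap S=\emptyset$ and $Q\subset S$. Suppose that $N^S_{R,u}=c_ub\ne0$ for all $u\in Q$, where $b$ is a fixed vector. If $w\in Q$ minimizes $c_u^2/|N^S_{uu}|$, then $N^{S\setminus w}_{R,u}$ is a nonzero multiple of $b$ for every $u\in Q\setminus w$.*

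*Proof.* Write $N=N^S$. By (1), the new multiplier is $c_u-c_wN_{wu}/N_{ww}$. Negative definiteness gives $N_{wu}^2<|N_{uu}||N_{ww}|$. If the multiplier vanished, we would therefore have $c_u^2/|N_{uu}|<c_w^2/|N_{ww}|$, contrary to the choice of $w$. ∎

**Lemma 3.** *Let $A$ be a symmetric matrix on $R$ with connected graph, where $|R|\ge2$. Let $v\in R$ and $a=A_{R\setminus v,v}$. The graph of $A_{R\setminus v}+taa^T$ is disconnected for at most one real $t$.*

*Proof.* In the graph of $A$, a shortest path from a node of $R\setminus v$ to $\operatorname{supp}a$ avoids $v$ and has no edge inside $\operatorname{supp}a$. It therefore persists for every $t$, so every component always meets $\operatorname{supp}a$.

Suppose there are several components at $t_0$. For $t\ne t_0$, any two nodes of $\operatorname{supp}a$ from different such components are adjacent. Then $\operatorname{supp}a$ lies in one component, and the graph is connected. ∎

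### 6.1 Upper bounds and proof of Theorem 3

Taking $C=\emptyset$ gives $\rho_j\le k_j$. The lattices are disjoint and all meet a ball of radius $\rho_j$, which gives the upper bound in Theorem 1.

Now let $B,C$ be as in Theorem 4, and let $S\subset[d]_j$. Let $U$ be the component of $j$ in $G^B[\{j\}\cup(S\triangle B)]$, and put $O=[d]\setminus(U\cup\partial U)$. Passing from $B$ to $S$ flips only nodes of $U\cup O$. As long as no edge joins $U$ to $O$, no such node has neighbors in both sets. By (F1), no such edge is ever created.

Hence all neighbors of $j$ in $G^S$ lie in $U\cup\partial U$. On this set, $S$ agrees with $C\triangle\partial U$. Lemma 1 gives $C\triangle\partial U\in\mathcal T_j(S)$. This proves the first assertion of Theorem 4, together with $K_j\le\nu_j(G^B)$ and $\rho_j\le\lambda_j$.

**Proof of Theorem 3.** For a nonempty active set $m$, choose $w\in m$ minimizing $(N^m_{jw})^2/|N^m_{ww}|$, breaking ties by index. By Lemma 2 with $R=\{j\}$, the set $m\setminus w$ is also active. Calling it the parent of $m$ arranges all active sets in a tree with root $\emptyset$.

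Traverse this tree depth first, maintaining $N^m$. To decide whether $mi$ is a child of $m$, we need only row $j$ and the diagonal of $N^{mi}$. By (1), these cost $O(d)$ operations. Testing all $i$ thus costs $O(d^2)$, as does moving along a tree edge in either direction. Lemma 1 reads the lattice from $N^m$. Only one matrix and the current branch are stored. ∎

### 6.2 Generating many lattices

We will fix the statuses of the nodes one at a time, while keeping certain marked nodes connected to $j$. When many statuses can be chosen by coin tosses, the procedure must be able to reach many lattices.

A *position* is a triple $(R,S,Y)$ such that:

- $j\in R$, $R\cap S=\emptyset$, and $G^S[R]$ is connected;
- $Y\subset S$, and every node of $Y$ has a neighbor in $R$ in the graph $G^S$.

The nodes of $Y$ are *marked*. If $R=\{j\}$, then $Y\subset m_j(S)$. A node $v\in R\setminus j$ is *ordinary* if both $G^S[R\setminus v]$ and $G^{Sv}[R\setminus v]$ are connected.

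**Lemma 4.** *For every position there are pairwise disjoint sets $Y_v\subset Y$, $v\in R\setminus j$, such that each $v$ satisfies at least one of the following.*

*(i) $(R\setminus v,S',Y)$ is a position for $S'=S$ or $S'=Sv$.*

*(ii) There are positions $(R\setminus v,S^\pm,Y^\pm)$ with $S^-\subset S$, $Y^-\subset Y$, $S^+\subset Sv$, $v\in Y^+\subset Yv$, and*

$$
|Y^+|+|Y^-|\ge2|Y|-|Y_v|.
$$

*If $Y_v=\emptyset$, then (i) holds. If in addition $v$ is ordinary, both $(R\setminus v,S,Y)$ and $(R\setminus v,Sv,Yv)$ are positions.*

*Proof.* Put $A=N^S_R\succ0$ and $b_u=N^S_{R,u}\ne0$ for $u\in Y$. For $v\in R\setminus j$, let $a=A_{R\setminus v,v}\ne0$. Let $e_v$ be the coordinate vector, and let $\Pi_v$ be the plane spanned by $e_v$ and $Ae_v$. By (1), we have three operations.

- *Dropping* $v$ from $R$ replaces $A$ by $A_{R\setminus v}$. It annihilates $b_u$ exactly when $b_u\in\mathbb Re_v$.
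- *Conditioning* on $v$ moves it from $R$ to $S$ and replaces $A$ by $A_{R\setminus v}-aa^T/A_{vv}$. It annihilates $b_u$ exactly when $b_u\in\mathbb RAe_v$. The node $v$ acquires the nonzero vector $a/A_{vv}$, so it may be marked.
- *Releasing* $w\in Y$ removes it from $S$ and $Y$. This adds a positive multiple of $b_wb_w^T$ to $A$, and a multiple of $b_w$ to every other $b_u$.

Let $L_v=\mathbb Re_v\cup\mathbb RAe_v$ if $v$ is ordinary, and $L_v=\Pi_v$ otherwise. Define $Y_v=\{u\in Y:b_u\in L_v\}$.

*Disjointness.* We show that $L_v\cap L_z=\{0\}$ for $v\ne z$. The lines spanned by $e_v,e_z,Ae_v,Ae_z$ are distinct, because $A$ is invertible and each of its columns has at least two nonzero entries. This settles the case in which both nodes are ordinary.

Suppose dropping $v$ disconnects the graph. The support of a vector in $\Pi_z$ meets at most one of the resulting components. The support of a vector in $\Pi_v\setminus\mathbb Re_v$ meets all of them. Hence $\Pi_v\cap\Pi_z\subset\mathbb Re_v$. If $e_v\in\Pi_z$, then $v$ is the only neighbor of $z$. In that case $z$ is ordinary, so $e_v\notin L_z$.

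If conditioning on $v$ disconnects the graph, apply this argument to $A^{-1}$. A matrix and its inverse have the same components, and inversion exchanges dropping with conditioning. Thus the ordinary nodes are the same, and $b\mapsto A^{-1}b$ carries each $L_v$ to the corresponding set for $A^{-1}$.

*Ordinary nodes.* Drop $v$ or condition on it, and unmark the nodes whose vectors are annihilated. Mark $v$ when conditioning. These two positions satisfy (ii), and they give the last assertion when $Y_v=\emptyset$.

*Other nodes.* By Lemma 3, exactly one of dropping and conditioning preserves connectivity. Let $Q\subset Y_v$ consist of the marked nodes whose vectors it annihilates. If $Q=\emptyset$, then (i) holds.

Otherwise, form one position by applying that operation and unmarking $Q$. To form the second, release the node $w\in Q$ given by Lemma 2, apply the other operation to $v$, and unmark $Y_v\setminus Q$. Mark $v$ in whichever of the two constructions conditions on it.

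We check that the second construction is a position. Let $A'$ be the matrix after the release.

If the second operation is dropping, then $b_w\in\mathbb RAe_v$. The final matrix is $A_{R\setminus v}+\tau aa^T$ with $\tau>0$. It is connected by Lemma 3, since the exceptional value is $t=0$.

If the second operation is conditioning, then $A'=A+\tau e_ve_v^T$ with $\tau>0$. The final matrix is $A_{R\setminus v}-aa^T/(A_{vv}+\tau)$. It is connected, since the exceptional value is $t=-1/A_{vv}$.

The line annihilated in these two cases is $\mathbb Re_v$ and $\mathbb RA'e_v$, respectively. It lies in $\Pi_v$ and differs from $\mathbb Rb_w$. By Lemma 2, the vectors of $Q\setminus w$ therefore remain nonzero. Vectors outside $\Pi_v$ stay outside it during the release, so they also remain nonzero.

The two positions lose $|Q|$ and $|Y_v|-|Q|+1$ old marks, and one gains the mark $v$. This proves (ii). ∎

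An *opening of length $t$* is a procedure that tosses exactly $t$ independent fair coins. Before each toss, it assigns the coin to a new node, possibly using earlier outcomes. It must end in a position $(R,S,Y)$ in which no tossed node lies in $R$, the set of heads is $Y$, and no tail lies in $S$.

**Lemma 5.** *If an opening of length $t$ exists, then $t\le16(\log_2K_j)^2$.*

*Proof.* Assume $t\ge1$. Continue from the opening until $R=\{j\}$, as follows. With $r=|R|-1$, choose $v$ minimizing $|Y_v|$, so that $|Y_v|\le|Y|/r$. Use Lemma 4(i) if possible. Otherwise toss a coin for $v$, taking the plus position in (ii) on heads and the minus position on tails.

While $r>t$, some $Y_v$ is empty, so $Y$ stays unchanged. Each later step gives conditional expected size at least $|Y|(1-1/(2r))$. Since $(1-1/(2r))^2\ge(r-1)/r$ for $r\ge2$,

$$
\prod_{r=1}^t\Big(1-\frac1{2r}\Big)\ge\frac1{2\sqrt t}.\tag{3}
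$$

The opening has $\mathbb E|Y|=t/2$. Hence the final position has $\mathbb E|Y|\ge\sqrt t/4$.

For each of the $K_j$ active sets $m$, define a weight $W_m$, equal to one before the opening. Whenever a node of $m$ is tossed, double $W_m$ on heads and set it to zero on tails. Then $\mathbb EW_m=1$.

Let $S$ be the final state and take $m=m_j(S)$. A tail never enters $S$, so $m$ contains no tails. All nodes of $Y$ are heads, and $Y\subset m$. Thus $W_m\ge2^{|Y|}$. By Jensen's inequality,

$$
K_j=\mathbb E\sum_mW_m\ \ge\ \mathbb E\,2^{|Y|}\ \ge\ 2^{\sqrt t/4}.\qquad∎
$$

### 6.3 Proof of Theorem 1

The following fact is proved in Appendix A.

**Lemma 6.** *Let $H$ be a connected graph whose spanning trees have at most $L\ge1$ leaves. There is a set $X$ of at most $10L$ nodes such that every other node has degree two, and $H-X$ consists of at most $2L$ paths.*

For a connected graph $G$ with $\ell=\ell_j(G)$, apply this lemma and add $j$ to $X$. Call the components of $G-X$ *chains*. Then

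$$
|X|\le10\ell+11,\qquad\text{and there are at most }2\ell+3\text{ chains}.\tag{4}
$$

**Lemma 7.** *Let $G=G^B$ be connected, and let $X\ni j$ be such that $G-X$ has maximum degree at most two. Then*

$$
\ell_j(G)\le22|X|+144(\log_2K_j)^2.
$$

*Proof.* We construct an opening. Starting from $j$, repeatedly take a shortest path from the nodes of $X$ already reached to the remaining nodes of $X$. Let $U_0$ be the union of $X$ and these paths. It is rooted.

The interior of each path lies in $G-X$, and only its first and last nodes can belong to $\partial X$. At most two further nodes of $G-X$ are adjacent to this interior. So at most $4|X|$ nodes of $\partial X$ lie in, or are adjacent to, $U_0\setminus X$. Since $G-X$ is three-colorable, the other nodes of $\partial X$ contain an independent set $I_0$ of size at least $(|\partial X|-4|X|)/3$.

Fix a spanning tree of $G[U_0]$. At most $|X|$ of its edges have both ends in $X$. For each such edge whose ends have a common neighbor in $I_0$, select one such neighbor. Let $R$ be $U_0$ together with the selected nodes, and let $I$ be the rest of $I_0$. Then

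$$
|I|\ge(|\partial X|-7|X|)/3.
$$

Flip any subset of $I$. Since $I_0$ is independent, (F1) shows that all its nodes keep their neighborhoods. A tree edge can disappear only if its ends lie in $X$ and have a common neighbor in $I$. In that case a selected node still joins them. Thus the graph on $R$ stays connected, and every node of $I$ keeps a neighbor in $R$.

Now choose the statuses on $I$ by fair coins, with heads meaning membership in the state. Then flip the nodes of $R$ that belong to the state. By (F2), this is an opening of length $|I|$. Lemma 5 gives

$$
|\partial X|\le7|X|+48(\log_2K_j)^2.
$$

It remains to show that $\ell_j(G)\le|X|+3|\partial X|$. Let $U$ be rooted and $w\in\partial U\setminus(X\cup\partial X)$. Take a path from $j$ to $w$ lying in $U$ except for its endpoint. It last leaves $X\cup\partial X$ along an edge of $G-X$ directed out of $\partial X$. There are at most $2|\partial X|$ such directed edges. All later nodes have degree at most two in $G$, so this edge and $U$ determine $w$. ∎

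**Proof of the lower bound.** By (F2), all swept graphs have the same components. Restricting to the component of $j$ changes neither $K_j$ nor $\lambda_j$. We may therefore assume that the graphs are connected and that $\lambda=\lambda_j\ge1$. Choose $B\subset[d]_j$ with $\ell_j(G^B)=\lambda$.

*Step 1: a small minor.* Apply (4) to $G^B$. In every chain with more than eight nodes, keep the first four nodes $p_1,\dots,p_4$ and the last four nodes $p_5,\dots,p_8$. Flip and delete the nodes between them. By (F1) and (F3), this simply shortens the chain. We obtain a minor $\Sigma'$ on a set $W$ with

$$
|W|\le10\lambda+11+8(2\lambda+3)=26\lambda+35.
$$

Write $H^S$ for its swept graphs, which are connected. Put $\kappa=\log_2K_j(\Sigma')\ge1$. Call the nodes $p_3,p_4,p_5,p_6$ of each shortened chain *protected*. We claim that

$$
\ell_j(H^D)\ge\lambda\quad\text{whenever }D\subset W\text{ agrees with }B\text{ on the protected nodes}.\tag{5}
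$$

Extend $D$ to a state $\widetilde D$ of $\Sigma$ by using $B$ on the deleted nodes. In passing from $B$ to $\widetilde D$, no node on a stretch from $p_4$ to $p_5$ has a flipped neighbor. These stretches remain paths of degree-two nodes. Hence $H^D$ arises from $G^{\widetilde D}$ by shortening each of them to two nodes.

This shortening cannot decrease $\ell_j$. If a rooted set contains a whole stretch, keep its two remaining nodes in the set. Otherwise omit both. Then each of $p_3,p_6$ lying in the set contributes a boundary node in the stretch, which is the most it could contribute before. Boundaries outside the stretches are unchanged. Since $\ell_j(G^{\widetilde D})\ge\lambda$, claim (5) follows.

*Step 2: tossing coins.* Work in $\Sigma'$, starting from the position $(W,\emptyset,\emptyset)$. As long as there is an unprotected ordinary node $v$ with $Y_v=\emptyset$, toss a coin for it. Move to $(R\setminus v,Sv,Yv)$ on heads and to $(R\setminus v,S,Y)$ on tails.

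Some sequence of outcomes halts after $t\le16\kappa^2$ tosses. Otherwise the first $\lfloor16\kappa^2\rfloor+1$ tosses would contradict Lemma 5. Fix such a sequence, with final position $(R,S,Y)$, and put $E=W\setminus R$. Then $|E|=t$. The sets $Y_v$ are disjoint and $|Y|\le t$, so at most $t$ unprotected nodes are ordinary.

*Step 3: making most nodes cut nodes.* Consider states $D$ that agree with $S$ on $E$. By (F2), $H^D[R]$ is connected. Again by (F2), whether $v\in R$ is a cut node of this graph depends only on the status of $v$. Every nonordinary node of $R\setminus j$ has a status that makes it a cut node.

Suppose a shortened chain avoids $E$ and its node $p_2$ is not ordinary. We show that its protected nodes are cut nodes when given their statuses in $B$. Let $D_0$ agree with $S$ on $E$ and with $B$ on $R$. By (F1), the nodes $p_2,\dots,p_7$ have only their chain neighbors in $H^{D_0}$. Flipping $p_2$ joins $p_1$ to $p_3$, after which $p_2$ is not a cut node. It must therefore be a cut node of $H^{D_0}[R]$.

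Having degree two, $p_2$ lies on no cycle of this graph. Any cycle through one of $p_3,\dots,p_6$ would pass through $p_2$. So these four nodes are also cut nodes, as asserted.

At most $2t$ shortened chains fail the supposition. Choose $D$ to agree with $S$ on $E$ and with $B$ on the protected nodes, and to make every unprotected nonordinary node of $R\setminus j$ a cut node. The only possible noncut nodes of $H^D[R]$ are $j$, at most $t$ unprotected ordinary nodes, and at most $8t$ protected nodes. Its spanning trees therefore have at most $9t+1$ leaves.

*Step 4: conclusion.* Apply Lemma 6 to $H^D[R]$, and add $E$ and $j$ to the resulting set. This gives a set $X$ with $|X|\le91t+11$ such that $H^D-X$ has maximum degree at most two. By (5) and Lemma 7,

$$
\lambda\le\ell_j(H^D)\le22(91\cdot16\kappa^2+11)+144\kappa^2\le200^2\kappa^2.
$$

Hence $K_j(\Sigma)\ge K_j(\Sigma')\ge2^{\sqrt\lambda/200}$. ∎

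### 6.4 Proofs of Section 4

A *spider* in a graph consists of a rooted set $U_0$ and $s\ge0$ disjoint paths outside it, called *legs*. In the subgraph induced on their union, the only edges meeting the legs must be the path edges and one edge from the first node of each leg to $U_0$. Truncating or discarding legs gives another spider. Let $n_i$ be the number of nodes in leg $i$.

**Lemma 8.** *If a swept graph contains a spider with $s\ge1$ legs and all $n_i\ge2s^2$, then some minor on $1+\sum_in_i$ variables has at least $\frac12\prod_in_i$ lattices.*

*Proof.* Restrict to the nodes of the spider, fixing all other statuses. Delete the nodes of $U_0\setminus j$ one at a time. By Lemma 3, we can keep the graph connected by flipping each node before deleting it, if necessary. This gives a minor on $j$ and the legs.

Let $p_{i,1},\dots,p_{i,n_i}$ be leg $i$, and put $F=\{p_{1,1},\dots,p_{s,1}\}$. The leg nodes outside $F$ have kept their neighborhoods, so the graph on $Fj$ is connected.

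For $a\in\prod_i[n_i]$, let $S(a)$ be the state obtained by flipping the first $a_i$ nodes of each leg. First flip $p_{i,a_i},\dots,p_{i,2}$, in this order, and call the resulting matrix $N$. Within $Fj$, this changes only the diagonal entries at the nodes $p_{i,1}$, to values $t_i(a_i)$. If $a_i\ge2$, then (F1) and (F3) show that $p_{i,1}$ is the unique neighbor of $p_{i,a_i}$ in $Fj$.

The values $t_i(1),\dots,t_i(n_i)$ are distinct. Indeed, let $b<b'$ and $J=\{p_{i,b+1},\dots,p_{i,b'}\}$. After $p_{i,2},\dots,p_{i,b}$ have been flipped, the unique neighbor of $p_{i,1}$ in $J$ is $p_{i,b+1}$. By (2), the difference $t_i(b')-t_i(b)$ is the square of that edge entry times a diagonal entry of a swept matrix. Both factors are nonzero.

Now flip $F$. By (2), the node $p_{i,a_i}$ is adjacent to $j$ in the state $S(a)$ exactly when

$$
f_i(t_1,\dots,t_s):=\big[\operatorname{adj}(N_F)\,N_{F,j}\big]_i\ne0.
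$$

The polynomial $f_i$ has degree less than $s$. It is not identically zero. To see this, take a shortest path from $j$ to $p_{i,1}$ within $Fj$. The coefficient of the product of all diagonal variables off this path is, up to sign, the product of the edge entries along the path.

The Schwartz–Zippel lemma [Sch80] says that a nonzero polynomial of degree $q$ vanishes on at most a fraction $q/n$ of a finite grid with at least $n$ values in each coordinate. So $\prod_if_i\ne0$ for at least half of the tuples $a$.

Two such tuples give different lattices. If $a_i>a_i'$, then $S(a)$ and $S(a')$ differ at $p_{i,a_i}$, which is a neighbor of $j$ in the state $S(a)$. Lemma 1 applies. ∎

**Lemma 9.** *A graph $G$ with $\ell=\ell_j(G)\ge1$ contains a spider with at most $4\ell+6$ legs such that $\nu_j(G)\le2^{O(\ell)}\prod_in_i$.*

*Proof.* Apply (4) to the component of $j$. For a rooted set $U$, let $U_0$ consist of $U\cap X$ and the chains wholly contained in $U$. Then $U_0$ is rooted, and there are at most $2^{12\ell+14}$ possibilities for it.

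An *arm* of $U_0$ is a chain outside $U_0$, read from an end attached to $U_0$. There are at most $4\ell+6$ arms, and $U$ is obtained by adding proper initial segments of them to $U_0$. Thus, for some $U_0$ whose arms have $h_i$ nodes,

$$
\nu_j(G)\le2^{12\ell+14}\prod_ih_i.
$$

Discard the arms with $h_i\le2$. Truncate each other arm to its first $n_i=\lfloor h_i/3\rfloor\ge h_i/5$ nodes. The truncated arms are disjoint and mutually nonadjacent, so they form the required spider with $U_0$. ∎

**Proof of Theorem 4.** Only the lower bound remains, and the case $\ell=0$ is trivial. Take the spider of Lemma 9 and discard the legs with fewer than $2(4\ell+6)^2$ nodes. This divides $\prod_in_i$ by at most $(\ell+1)^{O(\ell)}$. Apply Lemma 8, or use $K_j\ge1$ if no legs remain. ∎

**Proof of Corollary 1.** The PCG has the same rooted sets and boundaries as $G^{[d]_j}$. Theorem 4 with $B=[d]_j$ gives $k_j\le\ell:=\ell_j(G)$.

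Choose a rooted set $U$ with $|\partial U|=\ell$. By (F2), $(U,[d]\setminus U,\partial U)$ is a position. Reduce $R$ to $\{j\}$ by Lemma 4, always choosing $v$ with $|Y_v|$ smallest and then the position with most marks. A step with $r=|R|-1$ decreases $|Y|$ by at most $|Y|/(2r)$.

If $|Y|$ never decreases, then $k_j\ge\ell$. Otherwise, just before the first decrease we have $|Y|=p\ge\ell$ and $r\le p/2$. By (3),

$$
k_j\ge\frac p{2\sqrt r}\ge\sqrt{\ell/2}.
$$

In either case $\ell\le2k_j^2$. The last assertion follows from Theorem 4. ∎

### 6.5 Proof of Theorem 2

Suppose $\lambda_j$ is unbounded on $\mathcal C$. For arbitrarily large $\lambda$, Theorem 1 gives a member with $d\le61\lambda$ variables and at least $2^{\sqrt\lambda/200}\ge2^{\sqrt d/1600}$ lattices. These values of $d$ are unbounded, because the numbers of lattices are. Since $K_j\le d^{\rho_j}$, the radius is also unbounded. This is case (b).

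Suppose instead that $\lambda_j\le L$ throughout $\mathcal C$, so that $\rho_j\le L$. For each member, fix a swept graph attaining $\lambda_j$. Let $s$ be the largest integer such that, for every $n$, one of these graphs contains a spider with $s$ legs of at least $n$ nodes each. We have $0\le s\le L$, since the first nodes of the legs lie in $\partial U_0$.

By maximality, there is a constant $n_0$ such that no spider in these graphs has more than $s$ legs with at least $n_0$ nodes. Lemma 9 and the bound $K_j\le\nu_j$ give $K_{\mathcal C}(d)=O(d^s)$.

The reverse bound is trivial for $s=0$. For $s\ge1$ and large $d$, take a spider with $s$ legs truncated to $\lfloor(d-1)/s\rfloor$ nodes each. Lemma 8 gives a member with at most $d$ variables and $\Omega(d^s)$ lattices. Finally, Theorem 1 implies $s\le\sup_{\mathcal C}\rho_j$. ∎

## References

[AAZ17] A. A. Amini, B. Aragam and Q. Zhou. The neighborhood lattice for encoding partial correlations in a Hilbert space. arXiv:1711.00991.

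[AAZ26] A. A. Amini, B. Aragam and Q. Zhou. Learning general conditional independence structures via the neighbourhood lattice. arXiv:2206.05829, version of March 2026.

[AF96] D. Avis and K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics* 65 (1996).

[BG09] Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. arXiv:0906.4706.

[CCN17] C. Chun, D. Chun and S. D. Noble. Inductive tools for connected ribbon graphs, delta-matroids and multimatroids. arXiv:1702.07179.

[Goo79] J. H. Goodnight. A tutorial on the SWEEP operator. *The American Statistician* 33 (1979).

[KW91] D. J. Kleitman and D. B. West. Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics* 4 (1991).

[LO01] M. Lemos and J. Oxley. A sharp bound on the size of a connected matroid. *Transactions of the American Mathematical Society* 353 (2001).

[Mat97] F. Matúš. Conditional independence structures examined via minors. *Annals of Mathematics and Artificial Intelligence* 21 (1997).

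[Sch80] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27 (1980).

[Tut66] W. T. Tutte. Connectivity in matroids. *Canadian Journal of Mathematics* 18 (1966).

[WWC06] N. Wermuth, M. Wiedenbeck and D. R. Cox. Partial inversion for linear systems and partial closure of independence graphs. *BIT Numerical Mathematics* 46 (2006).

## Appendix A Proofs of auxiliary results

**Proof of Lemma 6.** The case of a single node is trivial. Otherwise choose a spanning tree $F$ with as many leaves as possible. It has fewer than $2L$ nodes of degree different from two, and they divide it into fewer than $2L$ paths. Let $X$ contain these nodes, together with the first two and last two interior nodes of each path. Then $|X|\le10L$.

Suppose $u\notin X$ lies on an edge $uv$ of $H$ outside $F$. The path in $F$ from $u$ to $v$ begins $u,u_1,u_2$, and all three of these nodes have degree two in $F$. Replace the edge $u_1u_2$ by $uv$.

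If $v=u_2$, this creates the leaf $u_1$ and destroys none. Otherwise it creates the leaves $u_1,u_2$ and destroys at most one, namely $v$. Both cases contradict the choice of $F$. Hence every node outside $X$ has degree two in $H$, and the components of $H-X$ are the remaining middle parts of the paths. ∎
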